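# C-Audit: The optimal tradeoff between Byzantine-robustness and communication in weakly convex learning with dissimilar losses

Claude

*Autonomous unpublished manuscript*

**Keywords:** Byzantine-robustness; Communication complexity; Distributed learning; Weak convexity; Non-IID

## Abstract

Guarantees for Byzantine-robust learning over non-IID data are usually stated in terms of gradient dissimilarity. For non-smooth costs, this quantity can be as large as the Lipschitz constant, however close the data distributions are. We determine what can be learned when only the *loss values* of the regular workers are close. Suppose that $B=\delta K\le K/4$ of $K$ workers are Byzantine, the costs are $\rho$-weakly convex, and their standard deviation across the regular workers is at most $\eta$ at every model. When the dimension, the Lipschitz constant and the initial gap are polynomially large in $K$, the minimax squared gradient norm of the Moreau envelope, over all methods that upload $C$ bits, is

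$$\Theta\left(\rho\eta\sqrt{\delta}\,\max\left\{1,\sqrt{\frac{B\ln(1/\delta)}{\ln C}}\right\}\right)$$

for every $C$ above a fixed polynomial. The constants are universal, and we obtain the corresponding law for every higher moment. Thus the best possible robustness costs exponentially many bits. If the losses are close uniformly over the models, it is attained in polynomial time. All upper bounds are achieved by one compressed method, C-Audit, in which small committees search for models that refute the messages of other workers.

## 1. Introduction

A federated learning system has to cope with limited bandwidth, with data that differ across workers, and with Byzantine workers that send arbitrary messages. Early defenses replace the mean of the gradients by a robust statistic and assume IID data [1,2]. Robust stochastic model aggregation (RSA) handles non-IID data by penalizing the differences between local models [3].

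He, Zhu and Ling [4] added two-way sparsification to RSA and analyzed the resulting method, C-RSA, for weakly convex costs. Their goal was to treat *Byzantine-robustness*, *communication efficiency*, *non-convexity* and *non-IID data* together. Their theorem concerns a penalized surrogate of the learning problem, and its error term grows with the dimension and the penalty parameter. It leaves a basic question open: how small can the error on the original problem be, and how many bits does it take to get there?

For smooth costs there is now a good answer. If the gradients of the regular workers are within $\zeta$ of their mean in mean square, the optimal squared gradient norm is of order $\delta\zeta^2$, where $\delta$ is the Byzantine fraction [5–8]. Compressed methods attain the same order [9–11]. In this theory, polynomially many bits suffice to reach the optimal error.

Weak convexity, however, permits kinks, and near a kink gradient dissimilarity says little about how different the data are. Let half of the regular workers have cost $|x-w|$ and the other half $|x+w|$. Their losses differ by at most $2w$, yet $\zeta=1$ for every $w>0$. The bound $\delta\zeta^2$ does not improve as the data become identical.

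It is therefore natural to compare losses. Konstantinov et al. [12] filter untrusted IID data sources by the largest difference between their losses. Their result is statistical: the data are centralized and computation is not counted. Liu, Gupta and Vaidya [13] avoid gradient dissimilarity through a redundancy condition, but their general algorithm enumerates subsets of workers. One could also minimize a robust estimate of the loss as a black box, but efficient methods of this kind tolerate only errors that vanish with the dimension [14]. To our knowledge, neither an efficient optimal method nor a communication lower bound was known under loss dissimilarity.

This paper makes three contributions.

1. We propose C-Audit, whose error on the original problem is governed by the loss dissimilarity. The error does not depend on the dimension, the Lipschitz constant or the gradient dissimilarity (Theorem 1). For uniformly close losses, the method runs in polynomial time and its error is optimal (Corollary 1).
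2. We prove a lower bound for *all* interactive methods, with arbitrary messages and unlimited local computation (Theorem 2).
3. We show that the two bounds match, up to universal constants, from polynomial to unlimited communication (Theorem 3). When the variance of the losses is bounded, the optimal error decreases only as $1/\sqrt{\ln C}$ in the number of bits $C$, until it reaches its floor.

## 2. Problem statement

One master node coordinates $K$ workers. An unknown set $\mathcal R$ of $R$ workers is regular, and the others are Byzantine. The master node knows a bound $B$ on the number of Byzantine workers, with $1\le B\le K/4$. We write $\delta=B/K$. The Byzantine workers may collude and may know all costs and all messages sent so far, but they cannot foresee future random draws. The learning problem is

$$\min_{\mathbf x\in\mathbb R^d}F(\mathbf x),\qquad F(\mathbf x):=\frac1R\sum_{k\in\mathcal R}f_k(\mathbf x),\qquad f_k(\mathbf x):=\mathbb E_{\xi\sim\mathcal D_k}f(\mathbf x,\xi).\tag{1}$$

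A regularization term can be absorbed into the local costs. When the model moves from $\mathbf x$ to $\mathbf y$, the change in the loss of worker $k$ differs from the average change by

$$e_k(\mathbf x,\mathbf y):=[f_k(\mathbf y)-f_k(\mathbf x)]-[F(\mathbf y)-F(\mathbf x)].$$

**Definition 1** (*Loss Dissimilarity*). For $p\in[2,\infty]$ and $D\in(0,\infty]$, let

$$\eta_p(D):=\sup_{\|\mathbf x-\mathbf y\|\le D}\Big(\frac1R\sum_{k\in\mathcal R}|e_k(\mathbf x,\mathbf y)|^p\Big)^{1/p},\qquad \bar\eta(D):=\Big(\frac1R\sum_{k\in\mathcal R}\ \sup_{\|\mathbf x-\mathbf y\|\le D}e_k(\mathbf x,\mathbf y)^2\Big)^{1/2}.\tag{2}$$

For $p=\infty$, the average is replaced by a maximum.

If the standard deviation of the regular losses is at most $\eta$ at every model, then $\eta_2(\infty)\le2\eta$. Conversely, after adding suitable constants to the costs, this standard deviation is at most $\eta_2(\infty)$. The quantities $\eta_2$ and $\bar\eta$ differ only in the order of the supremum and the average. This order will separate exponential from polynomial communication.

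**Definition 2** (*$C$-bit Method*). In a $C$-bit method, the master node repeatedly sends arbitrary messages and selects a worker to upload one bit. At most $C$ bits are uploaded in total in every execution, after which the master node outputs a model $\hat{\mathbf x}$. Randomness and local computation are unrestricted.

Leaving downloads free only strengthens the lower bound. The proposed method compresses both directions.

## 3. Algorithm development

Let the costs be $\rho$-weakly convex, let the stochastic subgradients be bounded by $M$, and let $F(\mathbf x^0)-\inf F\le\Delta$ at the initial model $\mathbf x^0$ (see Section 4.1). The user chooses an accuracy $\varepsilon\in(0,M]$, an audit size $s\in\{1,\dots,B\}$, a sparsity level $l\in\{1,\dots,d\}$ and a failure probability $\gamma\in(0,1/2)$. Set

$$r=\frac{\varepsilon}{2\rho},\qquad \tau=\frac{\rho r^2}{1400},\qquad h=\frac\tau\delta=\frac{\varepsilon^2}{5600\rho\delta},\qquad G=\frac{2Md}{\sqrt l},\tag{3}$$

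$$I=\Big\lfloor\frac{20\rho\Delta}{\varepsilon^2}\Big\rfloor+B+1,\qquad Q=\Big\lceil K\Big(\frac6\delta\Big)^s\ln\frac{2I}\gamma\Big\rceil,\qquad T=\Big\lceil\frac{32r^2G^2}{\tau^2}\ln\frac{20KIQ}\gamma\Big\rceil.\tag{4}$$

The method works in epochs. It keeps a set $\mathcal A$ of active workers, initially all of them, and a center $\mathbf z$, initially $\mathbf x^0$. As in the proximally guided method of [15], an epoch works with the strongly convex functions

$$\phi_k(\mathbf x):=f_k(\mathbf x)+\rho\|\mathbf x-\mathbf z\|^2,\qquad \Phi(\mathbf x):=F(\mathbf x)+\rho\|\mathbf x-\mathbf z\|^2.$$

We restrict them to the ball $\mathcal X$ of radius $r$ around $\mathbf z$. On this ball, the stochastic subgradients of $\phi_k$ have norm at most $M+2\rho r\le2M$.

**The subroutine Descent$(\mathcal W,\mathbf u)$.** Its inputs are a set of workers $\mathcal W$ and a vector $\mathbf u$ with $\|\mathbf u\|\le G$. It starts from $\mathbf x^1=\mathbf z$. At time $t=1,\dots,T$, the master node draws a uniformly random set $\omega^t$ of $l$ coordinates, as in [4]. Each regular $k\in\mathcal W$ draws a stochastic subgradient $\mathbf g$ of $\phi_k$ at $\mathbf x^t$. For each $i\in\omega^t$, it uploads a random sign with mean $g_i/(2M)$, as in [16].

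Let $\hat{\mathbf g}_k^t$ equal $2Md/l$ times the signs of worker $k$ on $\omega^t$, and zero elsewhere. Then $\|\hat{\mathbf g}^t_k\|=G$, whether $k$ is regular or Byzantine. With $\Pi_{\mathcal X}$ denoting projection, the update is

$$\mathbf x^{t+1}=\Pi_{\mathcal X}\Big[\mathbf x^t-\alpha\Big(\frac1{|\mathcal W|}\sum_{k\in\mathcal W}\hat{\mathbf g}_k^t-\mathbf u\Big)\Big],\qquad\alpha=\frac r{2G\sqrt T}.\tag{5}$$

The subroutine returns the model $\bar{\mathbf x}=\frac1T\sum_{t=1}^T\mathbf x^t$ and, for each $k\in\mathcal W$, the affine function

$$a_k(\mathbf y):=\frac1T\sum_{t=1}^T\langle\hat{\mathbf g}_k^t,\mathbf y-\mathbf x^t\rangle.\tag{6}$$

We call $a_k$ the *ledger* of worker $k$. After receiving $\mathbf u$ once, the workers can replay (5) from $\omega^t$ and the $l$ sums of signs, so the downloads are sparse as well.

**Audits.** By convexity, the ledger of a regular worker lies approximately below $\phi_k(\cdot)-\phi_k(\bar{\mathbf x})$. To keep $\bar{\mathbf x}$ far from optimal, the Byzantine workers must produce ledgers that are too high at the minimizer of $\Phi$. The coefficients of (6) are the statistics that Alistarh, Allen-Zhu and Li [17] compare across IID workers. We cannot compare them directly, since regular ledgers may have very different slopes.

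Instead, the master node draws a few ledgers and asks a random committee to minimize its own cost minus their average. This is a convex problem. Its solution $\mathbf y$ is a model at which those ledgers overstate the committee's cost the most.

All workers then *report* on $\mathbf y$. A regular worker $k$ averages $T$ independent samples of $\langle\mathbf g,\mathbf y-\bar{\mathbf x}\rangle$, where $\mathbf g$ is a stochastic subgradient of $\phi_k$ at a uniformly random point between $\bar{\mathbf x}$ and $\mathbf y$. It rounds the average to the nearest multiple of $\tau$. The result estimates $\phi_k(\mathbf y)-\phi_k(\bar{\mathbf x})$ and has magnitude at most $4Mr+\tau$.

The ledgers are judged against the median report, so the committee need not be trusted. The deletion rule follows the filtering principle of robust statistics, which is to remove more bad points than good ones [18].

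---

**Algorithm 1** One epoch of C-Audit

MASTER NODE

1. Run Descent$(\mathcal A,\mathbf 0)$ to obtain $\bar{\mathbf x}$ and the ledgers $a_k$, $k\in\mathcal A$. Only these ledgers are used below.
2. Repeat the following audit $Q$ times.
   - Draw $j\in\{1,\dots,s\}$ uniformly, then a uniform $j$-subset $S$ of $\mathcal A$. Independently draw a uniform $s$-subset $J$ of all workers.
   - Let $\mathbf y$ be the model returned by Descent$(J,\frac1j\sum_{k\in S}\nabla a_k)$.
   - Let $m$ be a median of the $K$ reports on $\mathbf y$. Give each $k\in\mathcal A$ the score $v_k=a_k(\mathbf y)-m$.
   - If for some $i\le s$ the $i$th largest score exceeds $3h\sqrt{s/i}$, delete the $i$ highest-scoring workers from $\mathcal A$ and end the epoch.
3. If $\|\bar{\mathbf x}-\mathbf z\|\le r/2$, stop and output $\mathbf z$. Otherwise set $\mathbf z=\bar{\mathbf x}$.

REGULAR WORKER

Upload signs and reports as described above.

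BYZANTINE WORKER

Upload arbitrary signs and reports. Malformed messages are replaced by default values.

---

The method also stops and outputs $\mathbf z$ after $I$ epochs, or as soon as $|\mathcal A|<K/2$. This bounds its cost in every execution.

## 4. Theoretical analysis

### 4.1. Assumptions

**Assumption 1** (*Weak Convexity*). For some $\rho>0$ and every $k\in\mathcal R$, the function $f_k+\frac\rho2\|\cdot\|^2$ is convex.

**Assumption 2** (*Bounded Subgradients and Initial Gap*). At any $\mathbf x$, each regular worker $k$ can draw an independent random vector $\mathbf g$ with $\mathbb E\mathbf g\in\partial f_k(\mathbf x)$ and $\|\mathbf g\|\le M$. Moreover, $F(\mathbf x^0)-\inf F\le\Delta$.

These assumptions follow [4]. We do not require differentiability, and we bound the stochastic subgradients almost surely instead of in mean square. Integrating along segments shows that $F$ is $M$-Lipschitz.

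### 4.2. Moreau envelope and proximal point

Fix $\beta=1/(2\rho)$. The Moreau envelope of $F$ is $F_\beta(\mathbf x):=\min_{\mathbf y}\{F(\mathbf y)+\rho\|\mathbf y-\mathbf x\|^2\}$, and we denote the minimizer by $\operatorname{prox}(\mathbf x)$. It is standard [19] that

$$\nabla F_\beta(\mathbf x)=2\rho(\mathbf x-\operatorname{prox}(\mathbf x))\in\partial F(\operatorname{prox}(\mathbf x)).\tag{7}$$

In particular, $\|\nabla F_\beta\|\le M$. We measure the learning error by $\|\nabla F_\beta(\hat{\mathbf x})\|^2$. This is the criterion of [4], applied to the original cost (1).

### 4.3. Convergence and learning error of C-Audit

The first theorem needs the losses to be similar only over distances up to $\varepsilon/\rho$. It is proved in Appendix A.

**Theorem 1** (*Learning Error of C-Audit*). *Let Assumptions 1 and 2 hold. Suppose that, for some $p\in[2,\infty]$,*

$$\varepsilon^2\ge5600\,\rho\,\delta\,(K/s)^{1/p}\,\eta_p(\varepsilon/\rho).\tag{8}$$

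*Then, against any attack, the output of C-Audit satisfies $\|\nabla F_\beta(\hat{\mathbf x})\|\le\varepsilon$ with probability at least $1-\gamma$. The numbers of uploaded bits, stochastic subgradients and arithmetic operations are at most*

$$(6/\delta)^s\cdot\operatorname{poly}\big(K,\,d,\,\rho\Delta/\varepsilon^2,\,M/\varepsilon,\,\ln(1/\gamma)\big).\tag{9}$$

For $p=\infty$, condition (8) does not involve $s$. The choice $s=1$ then gives error $O(\rho\delta\eta_\infty)$ in polynomial time. Polynomial time also suffices when uniform closeness holds only on average over the workers. The proof is in Appendix C.

**Corollary 1** (*Uniformly Close Losses*). *Let Assumptions 1 and 2 hold with $B\le K/8$, and suppose that $\varepsilon^2\ge11200\,\rho\sqrt\delta\,\bar\eta(\varepsilon/\rho)$. Run C-Audit with $s=1$ and with $2B$ in place of $B$. Then it takes polynomial time, and $\|\nabla F_\beta(\hat{\mathbf x})\|\le\varepsilon$ with probability at least $1-\gamma$. Under condition (10) below, every method has worst-case expected error $\Omega(\rho\sqrt\delta\,\eta)$ over the instances with $\bar\eta(\infty)\le\eta$, regardless of its communication.*

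For example, let $f(\mathbf x,\xi)$ be $L$-Lipschitz in the sample $\xi$. Let $w$ be the root mean square of the Wasserstein-1 distances from the regular distributions to their mixture. Then $\bar\eta(\infty)\le2Lw$, so the error is $O(\rho\sqrt\delta Lw)$. It vanishes as the distributions approach one another, unlike $\delta\zeta^2$ in the example of Section 1.

The familiar rates follow too. If $f_k-F$ is $\zeta_k$-Lipschitz, then $|e_k(\mathbf x,\mathbf y)|\le\zeta_k\|\mathbf x-\mathbf y\|$. Theorem 1 gives error $O(\delta^2\max_k\zeta_k^2)$, and Corollary 1 gives $O(\frac\delta R\sum_k\zeta_k^2)$.

### 4.4. Lower bound and the optimal tradeoff

For finite $p$, C-Audit lowers its error by increasing $s$, at exponential cost. The next theorem shows that every method pays this cost. We consider the range

$$d\ge9K^3,\qquad M^2\ge12K^5\rho\eta,\qquad\Delta\ge\sqrt K\eta,\tag{10}$$

where $\eta>0$, and we define

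$$s_C:=\min\Big\{B,\ \frac{\ln C}{\ln(1/\delta)}\Big\}.\tag{11}$$

Some lower bound on $M$ is necessary. Indeed $\eta_\infty(D)\le2MD$, so Theorem 1 always gives error $O(\delta^2M^2)$ at polynomial cost.

**Theorem 2** (*Lower Bound for All Methods*). *Let $p\in[2,\infty]$, let (10) hold, and let $C\ge32K^3$ be an integer. For every $C$-bit method there is an instance, with convex costs satisfying Assumption 2 and $\eta_p(\infty)\le\eta$, on which*

$$\|\nabla F_\beta(\hat{\mathbf x})\|^2\ge\frac1{1536}\,\rho\,\delta\,\eta\,(K/s_C)^{1/p}\tag{12}$$

*with probability at least $1/2$. This holds even if every worker knows its cost exactly. The Byzantine workers only need to follow the method with convex costs of their own.*

The proof is in Appendix B. It uses many candidate minimizers, each opposed by its own set of $B$ workers. Every worker has low loss at a few private candidates. The true minimizer has low loss for all regular workers and is opposed exactly by the Byzantine workers, so finding it is a set intersection problem.

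Placing hinge terms along many nearly orthogonal directions is a device we take from [20], and the information argument is in the style of [21]. The main difficulty is to keep the losses close at *every* model, including all mixtures of candidates.

Let $\mathcal E_p(C)$ be the infimum, over $C$-bit methods, of the worst-case value of $\mathbb E\|\nabla F_\beta(\hat{\mathbf x})\|^2$. The worst case is over all attacks and all instances that satisfy Assumptions 1 and 2 and $\eta_p(\infty)\le\eta$. Our main result is derived from the two theorems in Appendix C.

**Theorem 3** (*Optimal Tradeoff*). *There is a universal constant $c$ such that the following holds. Let $p\in[2,\infty]$ and let (10) hold. Then, for every integer $C\ge C_0:=\big(d\cdot\frac\Delta\eta\cdot\frac{M^2}{\rho\eta}\big)^c$,*

$$\mathcal E_p(C)=\Theta\Big(\rho\,\delta\,\eta\,(K/s_C)^{1/p}\Big),\tag{13}$$

*with universal implied constants. In particular,*

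$$\mathcal E_2(C)=\Theta\left(\rho\eta\sqrt\delta\,\max\left\{1,\sqrt{\frac{B\ln(1/\delta)}{\ln C}}\right\}\right),\qquad\mathcal E_\infty(C)=\Theta(\rho\delta\eta).$$

Consider $p=2$. With unlimited communication, the optimal error is $\Theta(\rho\eta\sqrt\delta)$. Coming within a constant factor of it requires $\ln C=\Omega(B\ln(K/B))$. The number of bits must therefore be a fixed power of $\binom KB$, the number of possible Byzantine sets. When the budget is polynomial in $K$, the error exceeds the floor by a factor $\Omega(\sqrt{B/\ln K})$.

This cost comes from the combination of attacks and non-IID data. If the regular workers were known, Algorithm 1 without audits would reach any accuracy with polynomially many bits. If they were unknown but had identical costs, Theorem 1 with $s=1$ would do the same.

## 5. Conclusion

We have determined the minimax error of Byzantine-robust weakly convex learning under loss dissimilarity as a function of the communication budget. Uniformly close losses allow optimal robustness in polynomial time. Losses that are close only in variance force an exponential tradeoff, and C-Audit attains it at every budget above a polynomial threshold.

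The results are theoretical, and we have not optimized the constants or the polynomial factors. The tradeoff remains open for $p<2$, for Byzantine fractions near $1/2$, and for dimensions or Lipschitz constants below the range (10).

## Appendix A. Proof of Theorem 1

**Proof.** We use a weaker hypothesis than (8), which will also give Corollary 1. Suppose that a set $\mathcal H\subseteq\mathcal R$ contains all but at most $B$ of the $K$ workers. Suppose also that, whenever $\|\mathbf x-\mathbf y\|\le2r$, the numbers $e_k=e_k(\mathbf x,\mathbf y)$ satisfy

$$\|(e_k)_{k\in\mathcal H}\|_p\le s^{1/p}h,\qquad\Big|\sum_{k\in\mathcal H}e_k\Big|\le Bh.\tag{A.1}$$

Under (8), this holds with $\mathcal H=\mathcal R$, because $h\ge(K/s)^{1/p}\eta_p(2r)$ and $\sum_{k\in\mathcal R}e_k=0$. Call the workers in $\mathcal H$ *good* and the others *bad*. Hölder's and Markov's inequalities, with $p\ge2$, give

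$$\sum_{k\in U}|e_k|\le\max\{|U|,s\}\,h\quad\text{for all }U\subseteq\mathcal H,\tag{A.2}$$

$$\#\{k\in\mathcal H:|e_k|>\theta h\}<s/\theta^2\quad\text{for all }\theta\ge1.\tag{A.3}$$

We will repeatedly use $\tau=\delta h\le h/4$.

**Step 1: Ledgers and reports.** Consider any call Descent$(\mathcal W,\mathbf u)$. The direction $\mathbf d^t$ multiplying $\alpha$ in (5) has norm at most $2G$. Since projection is non-expansive, every $\mathbf y\in\mathcal X$ satisfies

$$\sum_{t=1}^T\langle\mathbf d^t,\mathbf x^t-\mathbf y\rangle\le\frac{r^2}{2\alpha}+2\alpha G^2T=2rG\sqrt T\le\tau T.$$

Hence, whatever the workers send,

$$\frac1{|\mathcal W|}\sum_{k\in\mathcal W}a_k(\mathbf y)\ge\langle\mathbf u,\mathbf y-\bar{\mathbf x}\rangle-\tau\quad\text{for all }\mathbf y\in\mathcal X.\tag{A.4}$$

Let $k\in\mathcal W$ be good. Given the past, the mean of $\hat{\mathbf g}_k^t$ is a subgradient of $\phi_k$ at $\mathbf x^t$. Let $\mathbf n^t$ be the deviation from this mean, so that $\|\mathbf n^t\|\le2G$. By convexity, for all $\mathbf y\in\mathcal X$,

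$$a_k(\mathbf y)\le\phi_k(\mathbf y)-\phi_k(\bar{\mathbf x})+\frac rT\Big\|\sum_t\mathbf n^t\Big\|+\frac1T\sum_t\langle\mathbf n^t,\mathbf z-\mathbf x^t\rangle.$$

A sum of $T$ martingale differences in a Hilbert space, each of norm at most $b$, has norm at least $\lambda$ with probability at most $2\exp(-\lambda^2/(2Tb^2))$ [22, Theorem 3.5]. Put $\kappa=\exp(-T\tau^2/(32r^2G^2))$. Each of the last two terms above exceeds $\tau/2$ with probability at most $2\kappa$. So, except with probability $4\kappa$,

$$a_k(\mathbf y)\le\phi_k(\mathbf y)-\phi_k(\bar{\mathbf x})+\tau\quad\text{for all }\mathbf y\in\mathcal X.\tag{A.5}$$

The samples in a good worker's report lie in $[-4Mr,4Mr]$. Their mean is $\phi_k(\mathbf y)-\phi_k(\bar{\mathbf x})$, because a convex function on a segment is the integral of any selection of its subgradients. By Hoeffding's inequality and $G\ge2M$, the rounded report is within $\tau$ of this mean except with probability $2\kappa$.

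Over the whole execution, these failure probabilities sum to at most $I(4K+6KQ)\kappa\le\gamma/2$. From now on, assume that none of these failures occurs.

**Step 2: Every deletion removes more bad workers than good ones.** Fix an epoch. Let $\bar{\mathbf x}$ and $a_k$ come from line 1 of Algorithm 1, and define

$$c_k(\mathbf y):=a_k(\mathbf y)-[\Phi(\mathbf y)-\Phi(\bar{\mathbf x})],\qquad k\in\mathcal A.$$

By (A.5),

$$c_k(\mathbf y)\le e_k(\bar{\mathbf x},\mathbf y)+\tau\quad\text{for all good }k\in\mathcal A\text{ and all }\mathbf y\in\mathcal X.\tag{A.6}$$

Consider an audit with model $\mathbf y$. By (A.3) with $\theta=1$, fewer than $s+B\le K/2$ reports differ from $\Phi(\mathbf y)-\Phi(\bar{\mathbf x})$ by more than $h+\tau$. The median is therefore within $h+\tau$ of this value, and so

$$|v_k-c_k(\mathbf y)|\le h+\tau\quad\text{for all }k\in\mathcal A.\tag{A.7}$$

A good worker thus has $v_k\le e_k(\bar{\mathbf x},\mathbf y)+\frac32h$. If $i$ workers are deleted, every good one among them has $e_k(\bar{\mathbf x},\mathbf y)>\frac32h\sqrt{s/i}$. By (A.3), there are fewer than $4i/9$ such workers.

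It follows that at most $B$ epochs end in a deletion, and fewer than $B$ good workers are ever deleted. In particular, $|\mathcal A|\ge K-2B\ge K/2$ throughout.

**Step 3: Bad ledgers that pass the audits are harmless.** Let $\mathbf y^*$ minimize $\Phi$ over $\mathcal X$. We show that, outside a further event of probability $\gamma/2$, every epoch without a deletion satisfies

$$\sum_{k\in\mathcal A\setminus\mathcal H}c_k(\mathbf y^*)\le18Bh.\tag{A.8}$$

Rank the bad active workers with $c_k(\mathbf y^*)>0$ in decreasing order of this value. Write the values as $c_{(1)}\ge\dots\ge c_{(n)}$, where $n\le B$. We may assume $n\ge1$. Put $q=\lceil B/s\rceil$ and $j=\lceil n/q\rceil\le s$.

Call a set $S$ *representative* if it consists of the worker of rank $1$ and, for each $i=1,\dots,j-1$, one worker with rank in $\{(i-1)q+2,\dots,iq+1\}$. These ranks exist because $(j-1)q+1\le n$. The worker chosen for $i$ has value at least $c_{(iq+1)}$. Hence a representative set satisfies

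$$\sum_{i=1}^nc_{(i)}\le q\sum_{i=0}^{j-1}c_{(iq+1)}\le q\sum_{k\in S}c_k(\mathbf y^*).\tag{A.9}$$

There are $q^{j-1}$ representative sets, and they are determined before the audits are drawn. Since $q/K\ge\delta/s$ and $s^j/j!\le e^s$, an audit draws one with probability at least

$$\frac1s\cdot\frac{j!\,q^{j-1}}{K^j}\ge\frac{\delta^{j-1}}K\cdot\frac{j!}{s^j}\ge\frac{(\delta/e)^s}K.$$

Independently, $J\subseteq\mathcal H$ with probability at least $((K-B-s)/K)^s\ge2^{-s}$. Both events occur with probability at least $(\delta/6)^s/K$. Regard all $Q$ pairs $(S,J)$ as drawn right after line 1. By (4), at least one pair has both properties, except with probability $\gamma/(2I)$. A union bound over the epochs costs $\gamma/2$.

Consider such a pair in an epoch without a deletion. Let $\mathbf u=\frac1j\sum_{k\in S}\nabla a_k$, and let $\mathbf y$ be the committee's model. Apply (A.4) and (A.5) to the committee's call at the point $\mathbf y^*$, and then apply (A.2) to $J$. This gives

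$$\langle\mathbf u,\mathbf y^*-\mathbf y\rangle\le\frac1s\sum_{k\in J}[\phi_k(\mathbf y^*)-\phi_k(\mathbf y)]+2\tau\le\Phi(\mathbf y^*)-\Phi(\mathbf y)+h+2\tau.$$

Equivalently, $\frac1j\sum_{k\in S}[c_k(\mathbf y^*)-c_k(\mathbf y)]\le h+2\tau$. Since the audit deletes nobody,

$$\sum_{k\in S}v_k\le3h\sum_{i=1}^j\sqrt{s/i}\le6sh.$$

Together with (A.7), we obtain

$$\sum_{k\in S}c_k(\mathbf y^*)\le6sh+s(h+\tau)+s(h+2\tau)\le9sh.$$

Now (A.8) follows from (A.9) and $qs\le2B$.

**Step 4: Progress and termination.** Consider an epoch without a deletion. By (A.1), (A.2) and Step 2, the sum of $e_k(\bar{\mathbf x},\mathbf y^*)$ over $\mathcal A\cap\mathcal H$ is at most $2Bh$. Using (A.4) with $\mathbf u=\mathbf 0$, and then (A.6) and (A.8), we get

$$\Phi(\bar{\mathbf x})-\Phi(\mathbf y^*)\le\tau+\frac1{|\mathcal A|}\sum_{k\in\mathcal A}c_k(\mathbf y^*)\le2\tau+\frac{20Bh}{K/2}=42\tau\le\frac{\rho r^2}{32}.\tag{A.10}$$

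Since $\Phi$ is $\rho$-strongly convex, $\|\bar{\mathbf x}-\mathbf y^*\|\le r/4$.

If the method stops in line 3, then $\|\mathbf y^*-\mathbf z\|\le3r/4$. Thus $\mathbf y^*$ is interior to $\mathcal X$ and equals $\operatorname{prox}(\mathbf z)$. By (7), $\|\nabla F_\beta(\mathbf z)\|\le2\rho r=\varepsilon$.

Otherwise $\|\bar{\mathbf x}-\mathbf z\|>r/2$. Since $\Phi(\mathbf y^*)\le\Phi(\mathbf z)=F(\mathbf z)$, inequality (A.10) gives

$$F(\bar{\mathbf x})\le F(\mathbf z)+\frac{\rho r^2}{32}-\frac{\rho r^2}4\le F(\mathbf z)-\frac{\varepsilon^2}{20\rho}.$$

The center therefore moves at most $\lfloor20\rho\Delta/\varepsilon^2\rfloor$ times. At most $B$ epochs end in a deletion, so the method stops in line 3 within $I$ epochs.

Finally, a call to Descent uploads at most $KTl$ bits, and a report takes at most $\lceil\log_2(8Mr/\tau+3)\rceil\le T$ bits. The total is at most $3IQKTl$. Because $rG/\tau=2800G/\varepsilon$ and $s\ln(6/\delta)\le K$, this has the form (9). The same count, multiplied by a polynomial in $K$ and $d$, bounds the computation. ∎

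## Appendix B. Proof of Theorem 2

**Proof.** Write $s=s_C$, which is at least $1$ and need not be an integer. We distinguish two cases.

- *Case I:* $s\le B/16$. Then $C=\delta^{-s}$. We take $N=32K^3C\le C^2$.
- *Case II:* $s>B/16$. We take $N=2$.

**Step 1: Candidate Byzantine sets.** We choose sets $S_1,\dots,S_N$ of $B$ workers each, such that

$$|S_i\setminus S_j|\ge B/4\quad\text{for }i\ne j.\tag{B.1}$$

In Case II, take two disjoint sets. In Case I, we also require that

$$\Big\|\sum_{i=1}^N\mu_i(\mathbf 1_{S_i}-\delta\mathbf 1)\Big\|\le2\sqrt{3s}\quad\text{whenever }0\le\mu_i\le\frac1K\text{ and }\sum_i\mu_i\le1.\tag{B.2}$$

Here $\mathbf 1_S\in\mathbb R^K$ is the indicator vector of $S$. To see that such sets exist, draw them independently and uniformly. Two of them share at least $3B/4$ elements with probability at most $2^B\delta^{3B/4}\le\delta^{B/4}$. So (B.1) fails with probability at most $\frac12C^4\delta^{B/4}\le\frac12$.

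For (B.2), we use the Kearns–Saul inequality [23,24]. If $X$ is Bernoulli with mean $\delta$, then for all real $\lambda$,

$$\mathbb Ee^{\lambda(X-\delta)}\le\exp\Big(\frac{(1-2\delta)\lambda^2}{4\ln((1-\delta)/\delta)}\Big)\le\exp\Big(\frac{\lambda^2}{4\ln(1/\delta)}\Big).$$

The second inequality holds because $-\ln(1-\delta)\le2\delta\ln(1/\delta)$ for $\delta\le1/2$.

The indicator of a uniform $B$-set is a vector of $K$ independent copies of $X$, conditioned on having sum $B$. This event has probability at least $1/(K+1)$, since $B$ is the mode of the sum. For a unit vector $\mathbf a$ and a set $U$ of at most $K$ indices, Chernoff's bound therefore gives

$$\Pr\Big[\frac1K\sum_{i\in U}\langle\mathbf a,\mathbf 1_{S_i}-\delta\mathbf 1\rangle>\sqrt{3s}\Big]\le(K+1)^Ke^{-3sK\ln(1/\delta)}=\Big(\frac{K+1}{C^3}\Big)^K.$$

Take a union bound over at most $(N+1)^K$ sets $U$ and a $\frac12$-net of the unit sphere with at most $5^K$ points. The total probability is at most $(5(N+1)(K+1)/C^3)^K\le\frac14$. Outside this event, (B.2) holds for every vector $\boldsymbol\mu=\mathbf 1_U/K$. These are the extreme points of the admissible set, so (B.2) holds in general. Fix sets satisfying both requirements.

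**Step 2: The costs.** Choose unit vectors $\mathbf q_1,\dots,\mathbf q_N\in\mathbb R^{d-K}$ with $|\langle\mathbf q_i,\mathbf q_j\rangle|\le1/(3K)$ for $i\ne j$. By Hoeffding's inequality, normalized random sign vectors have this property with positive probability if $d-K>36K^2\ln N$. This condition holds because $d-K\ge8K^3$ and $\ln N\le K/5$ in both cases.

Let $\mathbf v_i=(\mathbf 1_{S_i}/\sqrt B,\ \mathbf q_i)\in\mathbb R^d$, and let $\mathcal P$ be the convex hull of these points. For $i\ne j$, we have $1\le\|\mathbf v_i-\mathbf v_j\|\le3$.

Worker $k$ holds private bits $b_{k1},\dots,b_{kN}$. For $\mathbf x=(\mathbf x',\mathbf x'')\in\mathcal P$, with $\mathbf x'\in\mathbb R^K$, define

$$\nu_i(\mathbf x):=\Big(\langle\mathbf q_i,\mathbf x''\rangle-\frac2{3K}\Big)_+,\qquad\psi_k(\mathbf x):=\sqrt B\,x'_k+\sum_{i:\ k\notin S_i,\ b_{ki}=0}\nu_i(\mathbf x).\tag{B.3}$$

Write $\mathbf x=\sum_i\pi_i\mathbf v_i$ as a convex combination. Then $\sqrt Bx_k'=\sum_{i:k\in S_i}\pi_i$ and $|\langle\mathbf q_i,\mathbf x''\rangle-\pi_i|\le1/(3K)$. Hence

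$$\mu_i:=\pi_i-\nu_i(\mathbf x)\in[0,1/K],\qquad\sum_i\mu_i\le1.\tag{B.4}$$

Also, $\nu_i(\mathbf x)>0$ forces $\pi_i>1/(3K)$, which holds for fewer than $3K$ indices. Therefore, on $\mathcal P$, the function $\psi_k$ is convex, is $4K$-Lipschitz, and takes values in $[0,1]$.

Extend it to $\mathbb R^d$ by $\tilde\psi_k(\mathbf x):=\min_{\mathbf y\in\mathcal P}\{\psi_k(\mathbf y)+4K\|\mathbf x-\mathbf y\|\}$. The extension is convex and $4K$-Lipschitz. Put

$$\Gamma=4K(1+\sqrt K),\qquad\Lambda=\frac\eta{64}\Big(\frac Ks\Big)^{1/p},\qquad r_0=\sqrt{\frac{\delta\Lambda}{24\rho}},$$

and define

$$\chi_k(\mathbf x):=\max\{\tilde\psi_k(\mathbf x),\ \Gamma\operatorname{dist}(\mathbf x,\mathcal P)\},\qquad f_k(\mathbf x):=\Lambda\,\chi_k\Big(\mathbf v_1+\frac{\mathbf x-\mathbf x^0}{r_0}\Big).\tag{B.5}$$

Each $f_k$ is convex and non-negative, and $f_k(\mathbf x^0)\le\Lambda\le\Delta$. Its squared Lipschitz constant is at most $24\rho\Lambda\Gamma^2/\delta\le24K^{9/2}\rho\eta\le M^2$. So Assumptions 1 and 2 hold with exact subgradients.

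An instance consists of the bits and an index $i^*$ such that $b_{ki^*}=1$ for all $k\notin S_{i^*}$. The Byzantine set is $S_{i^*}$, and its members follow the method with their costs (B.5). In Case II, all bits equal $1$, and both instances are called *valid*. In Case I, put $O_i=\{k\notin S_i:b_{ki}=1\}$, and call the instance *valid* if $|O_i|\le3s$ for all $i\ne i^*$.

**Step 3: Valid instances have $\eta_p(\infty)\le\eta$.** We first show that for each $\mathbf x\in\mathcal P$ there is $c(\mathbf x)\in[0,1]$ such that

$$\big\|(\psi_k(\mathbf x)-c(\mathbf x))_{k\in\mathcal R}\big\|_2\le7\sqrt s.\tag{B.6}$$

In Case II, only $B$ regular workers have a nonzero $\psi_k$. Since $\sqrt B\le4\sqrt s$, we can take $c(\mathbf x)=0$.

In Case I, take $c(\mathbf x)=\delta\sum_i\mu_i+\sum_{i\ne i^*}\nu_i(\mathbf x)$. For regular $k$, substituting $\pi_i=\mu_i+\nu_i(\mathbf x)$ into (B.3) gives

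$$\psi_k(\mathbf x)-c(\mathbf x)=\sum_i\mu_i(\mathbf 1_{S_i}-\delta\mathbf 1)_k-\sum_{i\ne i^*}\nu_i(\mathbf x)(\mathbf 1_{O_i})_k.$$

As a vector indexed by $k$, the first sum has norm at most $2\sqrt{3s}$, by (B.2) and (B.4). The second has norm at most $\sqrt{3s}$, by validity and $\sum_i\nu_i(\mathbf x)\le1$. This proves (B.6).

Now take any $\mathbf x\in\mathbb R^d$. Let $\mathbf y$ be its projection onto $\mathcal P$, and let $\sigma=\|\mathbf x-\mathbf y\|$. If $4K\sigma\ge1/\sqrt K$, then $\tilde\psi_k(\mathbf x)\le1+4K\sigma\le\Gamma\sigma$, so all the values $\chi_k(\mathbf x)$ are equal.

Otherwise $|\tilde\psi_k(\mathbf x)-\psi_k(\mathbf y)|\le1/\sqrt K$. The vector with entries $w_k=\chi_k(\mathbf x)-\max\{c(\mathbf y),\Gamma\sigma\}$, $k\in\mathcal R$, then satisfies $\|\mathbf w\|_2\le8\sqrt s$ and $\|\mathbf w\|_\infty\le2$. Hence

$$\Big(\frac1R\sum_{k\in\mathcal R}|w_k|^p\Big)^{1/p}\le2\Big(\frac{16s}R\Big)^{1/p}\le16\Big(\frac sK\Big)^{1/p}.$$

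Centering at the mean costs a factor of $2$, and taking the difference between two models costs another factor of $2$. Thus $\eta_p(\infty)\le64\Lambda(s/K)^{1/p}=\eta$.

**Step 4: A small error reveals $i^*$.** Let $\chi$ be the average of $\chi_k$ over $\mathcal R$. We have $\chi(\mathbf v_{i^*})=0$. For $\mathbf y=\sum_i\pi_i\mathbf v_i\in\mathcal P$, property (B.1) gives

$$\frac1R\sum_{k\in\mathcal R}\psi_k(\mathbf y)\ge\frac1R\sum_i\pi_i|S_i\setminus S_{i^*}|\ge\frac\delta4(1-\pi_{i^*})\ge\frac\delta{12}\|\mathbf y-\mathbf v_{i^*}\|.$$

For general $\mathbf x$, take $\mathbf y$ and $\sigma$ as in Step 3. The maximum in (B.5) is at least the mean of its two arguments, so

$$\chi(\mathbf x)\ge\frac12\Big(\frac\delta{12}\|\mathbf y-\mathbf v_{i^*}\|-4K\sigma+\Gamma\sigma\Big)\ge\frac\delta{24}\|\mathbf x-\mathbf v_{i^*}\|.$$

Put $\mathbf x_i=\mathbf x^0+r_0(\mathbf v_i-\mathbf v_1)$. Then $F(\mathbf x_{i^*})=0$ and $F(\mathbf x)\ge\rho r_0\|\mathbf x-\mathbf x_{i^*}\|$. By convexity, every subgradient of $F$ at a point other than $\mathbf x_{i^*}$ has norm at least $\rho r_0$. Applying (7), according to whether $\operatorname{prox}(\mathbf x)$ equals $\mathbf x_{i^*}$, we obtain

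$$\|\nabla F_\beta(\mathbf x)\|\ge\min\{\rho r_0,\ 2\rho\|\mathbf x-\mathbf x_{i^*}\|\}.$$

Let $V_i$ be the open ball of radius $r_0/2$ around $\mathbf x_i$. These balls are disjoint. If $\hat{\mathbf x}\notin V_{i^*}$, the error is at least $\rho^2r_0^2=\rho\delta\Lambda/24$, which is the right-hand side of (12).

**Step 5: The method cannot find $i^*$.** In Case II, the execution does not depend on $i^*$. So $\Pr[\hat{\mathbf x}\notin V_{i^*}]\ge1/2$ for one of the two instances.

In Case I, let $P$ be the law under which all bits are independent Bernoulli variables with mean $\theta=1/K^2$. Let $P_i$ be $P$ conditioned on $b_{ki}=1$ for all $k\notin S_i$. Draw $i^*$ uniformly, and then draw the bits from $P_{i^*}$. For $i\ne i^*$ and $j=\lfloor3s\rfloor+1$,

$$\Pr[|O_i|>3s]\le(K\theta)^j\le\delta^{3s}=C^{-3}.$$

Hence the instance is invalid with probability at most $N/C^3\le1/8$.

Fix all the randomness of the method. Let $Y$ be the string of uploaded bits, which determines the master node's messages and its output. Worker $k$ acts only on its own bits and on these messages. So the inputs that produce a given $Y$ form a product set over the workers. Under $P$, the workers' inputs therefore remain independent given $Y$. By Bayes' rule,

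$$\frac{P_i(Y)}{P(Y)}=\prod_{k\notin S_i}L_{ki}(Y),\qquad L_{ki}(Y):=\frac{P(b_{ki}=1\mid Y)}\theta=\frac{P(Y\mid b_{ki}=1)}{P(Y)}.$$

Let $t_{ki}=\mathbb E_P(1-L_{ki}(Y))_+$. This is the total variation distance between the laws of $Y$ under $P$ and under $P(\cdot\mid b_{ki}=1)$. Non-negative numbers satisfy $(1-\prod_kL_k)_+\le\sum_k(1-L_k)_+$. So the laws of $Y$ under $P_i$ and $P$ are at total variation distance at most $\sum_kt_{ki}$.

By Pinsker's inequality, the mutual information under $P$ satisfies $\mathrm I(b_{ki};Y)\ge2\theta t_{ki}^2$. Since the bits are independent, $\sum_{k,i}\mathrm I(b_{ki};Y)\le\mathrm H(Y)\le C$. The Cauchy–Schwarz inequality now gives

$$\frac1N\sum_{i,k}t_{ki}\le\frac1N\sqrt{NK\cdot\frac C{2\theta}}=\sqrt{\frac{K^3C}{2N}}=\frac18.$$

Because the balls $V_i$ are disjoint,

$$\Pr[\hat{\mathbf x}\in V_{i^*}]=\frac1N\sum_iP_i(\hat{\mathbf x}\in V_i)\le\frac1N+\frac18\le\frac14.$$

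Average over the randomness of the method. With probability at least $5/8$, the instance is valid and $\hat{\mathbf x}\notin V_{i^*}$. Some valid instance therefore satisfies (12) with probability at least $1/2$. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** By (10), a sufficiently large $c$ gives $C_0\ge32K^6$. The lower bound then follows from Theorem 2.

For the upper bound, run C-Audit with

$$s=\min\Big\{B,\Big\lfloor\frac{\ln C}{6\ln(1/\delta)}\Big\rfloor\Big\},\qquad\varepsilon^2=5600\rho\delta\eta(K/s)^{1/p},\qquad\gamma=\varepsilon^2/M^2.$$

Then $s\ge\max\{1,s_C/12\}$, and (10) gives $\varepsilon^2\le M^2/4$. The first factor in (9) satisfies $(6/\delta)^s\le\delta^{-3s}\le\sqrt C$. Since $\varepsilon^2\ge\rho\eta/K$ and $K\le d$, the polynomial factor is at most $\sqrt{C_0}$ when $c$ is large enough. Thus C-Audit is a $C$-bit method. By Theorem 1 and $\|\nabla F_\beta\|\le M$, its expected error is at most

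$$\varepsilon^2+\gamma M^2=2\varepsilon^2\le11200\sqrt{12}\,\rho\delta\eta(K/s_C)^{1/p}.\qquad∎$$

**Proof of Corollary 1.** Write $\bar\eta=\bar\eta(2r)$. With $2B$ in place of $B$, the threshold in (3) is $h=\varepsilon^2/(11200\rho\delta)\ge\bar\eta/\sqrt\delta$. Form $\mathcal H$ by removing from $\mathcal R$ the $B$ workers with the largest values of $\sup_{\|\mathbf x-\mathbf y\|\le2r}|e_k(\mathbf x,\mathbf y)|$. At most $2B$ workers lie outside $\mathcal H$. For $\|\mathbf x-\mathbf y\|\le2r$,

$$\max_{k\in\mathcal H}|e_k|\le\sqrt{R/B}\,\bar\eta\le h,\qquad\Big|\sum_{k\in\mathcal H}e_k\Big|=\Big|\sum_{k\in\mathcal R\setminus\mathcal H}e_k\Big|\le\sqrt{BR}\,\bar\eta\le Bh.$$

So (A.1) holds with $p=\infty$, and Appendix A gives the upper bound. With $s=1$, the cost (9) is polynomial.

For the lower bound, use Case II of Appendix B with $p=2$ and $s=B$. That case places no restriction on communication. The function $\chi_k-\Gamma\operatorname{dist}(\cdot,\mathcal P)$ is one common $[0,1]$-valued function for $B$ regular workers, and is zero for the other regular workers. Hence $|e_k|\le\Lambda$ for the former and $|e_k|\le\Lambda B/R$ for the latter. Since $\Lambda=\eta/(64\sqrt\delta)$, we get $\bar\eta(\infty)^2\le2\delta\Lambda^2\le\eta^2$. On one of the two instances, the error is at least $\rho\sqrt\delta\,\eta/1536$ with probability at least $1/2$. ∎

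## References

[1] P. Blanchard, E.M. El Mhamdi, R. Guerraoui, J. Stainer, Machine learning with adversaries: Byzantine tolerant gradient descent, in: Proceedings of NeurIPS, 2017.

[2] D. Yin, Y. Chen, K. Ramchandran, P. Bartlett, Byzantine-robust distributed learning: Towards optimal statistical rates, in: Proceedings of ICML, 2018.

[3] L. Li, W. Xu, T. Chen, G.B. Giannakis, Q. Ling, RSA: Byzantine-robust stochastic aggregation methods for distributed learning from heterogeneous datasets, in: Proceedings of AAAI, 2019.

[4] X. He, H. Zhu, Q. Ling, C-RSA: Byzantine-robust and communication-efficient distributed learning in the non-convex and non-IID regime, Signal Process. 213 (2023) 109222.

[5] S.P. Karimireddy, L. He, M. Jaggi, Byzantine-robust learning on heterogeneous datasets via bucketing, in: Proceedings of ICLR, 2022.

[6] Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, J. Stephan, Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity, in: Proceedings of AISTATS, 2023.

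[7] Q. Shi, J. Peng, K. Yuan, X. Wang, Q. Ling, Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity, 2025, arXiv:2503.16337.

[8] B. Ruan, X. Wang, Y.-F. Liu, Byzantine-robust distributed SGD: A unified analysis and tight error bounds, 2026, arXiv:2604.10179.

[9] A. Rammal, K. Gruntkowska, N. Fedin, E. Gorbunov, P. Richtárik, Communication compression for Byzantine robust learning: New efficient algorithms and improved rates, in: Proceedings of AISTATS, 2024.

[10] D. Gupta, A. Honsell, C. Xu, N. Gupta, G. Neglia, Reconciling communication compression and Byzantine-robustness in distributed learning, in: Proceedings of AISTATS, 2026, arXiv:2508.17129.

[11] Y. Li, C. Liu, Y. Yi, Accelerating Byzantine-robust distributed learning with compressed communication via double momentum and variance reduction, 2026, arXiv:2603.15144.

[12] N. Konstantinov, E. Frantar, D. Alistarh, C.H. Lampert, On the sample complexity of adversarial multi-source PAC learning, in: Proceedings of ICML, 2020.

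[13] S. Liu, N. Gupta, N.H. Vaidya, Approximate Byzantine fault-tolerance in distributed optimization, in: Proceedings of PODC, 2021.

[14] A. Risteski, Y. Li, Algorithms and matching lower bounds for approximately-convex optimization, in: Proceedings of NeurIPS, 2016.

[15] D. Davis, B. Grimmer, Proximally guided stochastic subgradient method for nonsmooth, nonconvex problems, SIAM J. Optim. 29 (3) (2019) 1908–1930.

[16] R. Jin, Y. Huang, X. He, H. Dai, T. Wu, Stochastic-sign SGD for federated learning with theoretical guarantees, 2020, arXiv:2002.10940.

[17] D. Alistarh, Z. Allen-Zhu, J. Li, Byzantine stochastic gradient descent, in: Proceedings of NeurIPS, 2018.

[18] I. Diakonikolas, G. Kamath, D.M. Kane, J. Li, A. Moitra, A. Stewart, Robust estimators in high dimensions without the computational intractability, in: Proceedings of FOCS, 2016.

[19] D. Davis, D. Drusvyatskiy, Stochastic model-based minimization of weakly convex functions, SIAM J. Optim. 29 (1) (2019) 207–239.

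[20] V. Feldman, Generalization of ERM in stochastic convex optimization: The dimension strikes back, in: Proceedings of NeurIPS, 2016.

[21] Z. Bar-Yossef, T.S. Jayram, R. Kumar, D. Sivakumar, An information statistics approach to data stream and communication complexity, J. Comput. System Sci. 68 (4) (2004) 702–732.

[22] I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, Ann. Probab. 22 (4) (1994) 1679–1706.

[23] M. Kearns, L. Saul, Large deviation methods for approximate probabilistic inference, in: Proceedings of UAI, 1998.

[24] D. Berend, A. Kontorovich, On the concentration of the missing mass, Electron. Commun. Probab. 18 (3) (2013) 1–7.
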